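# Directed differential network inference via the ranges of the covariance and precision differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Differential network analysis aims to find the regulations that change between two states of a biological system. Its usual object, the difference of two precision matrices, carries no direction. We consider two stationary linear stochastic systems of $p$ genes with unknown, dense drift matrices, arbitrary feedback and a common unknown noise covariance. We prove that, after a small random perturbation of the common network, the sparse vectors in the approximate range of the covariance difference reveal the targets of the changed edges. Those of the precision difference reveal their regulators. A ridge regression algorithm recovers both sets exactly from $O(p)$ samples, even if a small fixed fraction of the genes is affected. For smaller changes $p^{1-\delta}$ samples suffice, while order $\sqrt p$ samples are necessary to orient a single edge. With identity noise and a bounded number of affected genes, the directed edges and their weights are estimated from polynomially many samples.

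**MSC 2020 subject classifications:** 62H22, 62P10, 60B20.

**Keywords and phrases:** Differential network, Lyapunov equation, feedback, smoothed analysis, range test.

## 1. Introduction

Comparing gene regulation in normal and diseased tissue is a basic task of systems biology. The data usually consist of two groups of expression profiles, modeled as $x\sim\mathcal N(0,\Sigma_X)$ and $y\sim\mathcal N(0,\Sigma_Y)$ in $\mathbb R^p$. A local alteration spreads through the network and changes many associations. The problem is to locate the alteration without having to learn the network, which may be dense.

Most statistical methods define the differential network as $\Sigma_Y^{-1}-\Sigma_X^{-1}$ and assume that it is sparse. Danaher, Wang and Witten [2] used a fused likelihood. Zhao, Cai and Li [24] estimated the difference directly by constrained $\ell_1$ minimization, and Yuan et al. [22] adapted the D-trace loss of Zhang and Zou [23]. Wu, Li, Liu and Chen [21] fused two D-trace losses, worked with the sum and the difference of the two matrices, and ranked candidate cancer genes by the result. All these outputs are symmetric. They do not distinguish a gene whose regulation has changed from the gene that regulates it.

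Directed networks with feedback can be described by a linear stochastic differential equation, whose drift and stationary covariance satisfy a Lyapunov equation [5, 15, 16]. Dettling et al. [4] studied identifiability of the drift for a known graph, and Dettling, Drton and Kolar [3] analyzed the lasso for a sparse drift. Recke and Hansen [12] obtained identifiability from non-Gaussian noise. Zweig et al. [25] counted the known shift interventions needed to identify a low-rank interaction. Salehkaleybar [13] gave conditions under which one intervention per strongly connected component suffices generically.

There is also work on unknown directed changes. For acyclic structural equation models, Wang et al. [20], Ghoshal, Bello and Honorio [6] and Varici et al. [17] exploited the sparsity of the precision difference. In a Lyapunov model this difference need not be sparse. The problem is then known in metabolomics as inferring the differential Jacobian, for which Kügler and Yang [9] and Li, Waldherr and Weckwerth [10] developed fitting procedures. To our knowledge, no recovery guarantee is available when the drift is unknown and dense.

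Here we give such a guarantee. Our starting point is that the unpenalized optimality conditions in [21] are two Lyapunov equations with symmetric drifts. We drop the symmetry and subtract the equations, which eliminates the noise covariance. It turns out that the two classical difference matrices see opposite ends of the changed edges: $\Sigma_Y-\Sigma_X$ determines the targets, and $\Sigma_Y^{-1}-\Sigma_X^{-1}$ determines the regulators. This is false in the worst case. We prove that it holds for every uniformly stable network after a small Gaussian perturbation, in the sense of smoothed analysis [14].

Locating a perturbation by a range test is the idea of the factorization method for inverse problems [1, 8]. That method rests on a definiteness property that our problem lacks. We replace it by Gaussian integration by parts along specially chosen deformations of the network. The resulting random vectors are related to the conjugate variables of free probability [19].

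Section 2 describes the model and the algorithm. Section 3 states the guarantees and a lower bound, and Section 4 discusses their limits. The theorems are proved in the Appendix.

## 2. Methods

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. Lyapunov equations for two networks

A matrix $M$ is *stable* if its eigenvalues have positive real parts. For such $M$ and $\Gamma\succ0$, the process $dx_t=-Mx_t\,dt+(2\Gamma)^{1/2}dB_t$ has a centered Gaussian stationary law. The entry $-M_{ij}$ is the direct effect of gene $j$ on gene $i$. For two states with drifts $M_X$ and $M_Y$, the stationary covariances solve

$$M_X\Sigma_X+\Sigma_XM_X^{T}=2\Gamma,\qquad M_Y\Sigma_Y+\Sigma_YM_Y^{T}=2\Gamma. \tag{1}$$

We observe $n$ independent samples from each stationary law. Put $\Theta_X=\Sigma_X^{-1}$, $\Theta_Y=\Sigma_Y^{-1}$ and

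$$\Delta=M_Y-M_X,\qquad D_1=\Sigma_Y-\Sigma_X,\qquad D_2=\Theta_Y-\Theta_X.$$

We call $\Delta$ the *directed differential network*. If $\Gamma=I$ and the drifts are symmetric, then (1) is the optimality condition of the fused D-trace loss and $\Delta=D_2$.

Let $\Delta_1=\Delta$ and $\Delta_2=\Delta^T$, and let $\mathcal I_h$ be the index set of the nonzero rows of $\Delta_h$. Thus $\mathcal I_1$ is the set of *targets* of the changed edges and $\mathcal I_2$ is the set of their *regulators*. Subtracting the equations in (1) gives

$$M_YD_1+D_1M_Y^T=-(\Delta\Sigma_X+\Sigma_X\Delta^T). \tag{2}$$

The following proposition shows that algebra alone cannot determine the targets.

**Proposition 1.** *Write $\Theta_X=UU^T$ and $\Theta_Y=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)U^T$, and suppose that the $\lambda_k>0$ are distinct. Let $u_k$ and $v_k$ be the columns of $U$ and $V=U^{-T}$. Given $\Gamma\succ0$ and $\Delta$, there are stable drifts with difference $\Delta$ that satisfy (1) if and only if*

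$$u_k^T\Delta v_k=(\lambda_k-1)\,u_k^T\Gamma u_k,\qquad k=1,\dots,p. \tag{3}$$

*Proof.* With $M'=U^TM_XV$, $\Delta'=U^T\Delta V$ and $\Gamma'=U^T\Gamma U$, the equations (1) read

$$M'_{kl}+M'_{lk}=2\Gamma'_{kl},\qquad \lambda_l^{-1}(M'+\Delta')_{kl}+\lambda_k^{-1}(M'+\Delta')_{lk}=2\Gamma'_{kl}.$$

For $k\ne l$ they have a unique solution $(M'_{kl},M'_{lk})$. For $k=l$ they are compatible exactly when (3) holds. Stability follows from (1) by Lyapunov's theorem. □

For almost every pair $(\Sigma_X,\Sigma_Y)$, the $\lambda_k$ are distinct and $U$ has no zero entry. Then (3) has a solution $\Delta=e_ia^T$ for every $i$. So every gene could be the sole target, even with $\Gamma$ known.

Bounds on the drifts do not settle the question either. Take $\Gamma=I$ and $M_X=I-\frac14(e_1e_2^T+e_2e_1^T)$. The opposite changes $\Delta=\frac12e_1e_2^T$ and $\Delta=\frac12e_2e_1^T$ both give $\Sigma_Y=I$. We will therefore combine such bounds with a random perturbation.

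### 2.2. Range test algorithm

By (2), the range of $D_1$ is generated by propagating the columns of $\Delta$ and of $\Sigma_X\Delta^T$ through the network. In a dense network, one may hope that the only sparse vectors produced in this way are combinations of the columns of $\Delta$. Since $D_2=-\Theta_XD_1\Theta_Y$, the columns of $\Delta^T$ would play the same role for $D_2$.

The exact ranges may be all of $\mathbb R^p$, so we measure membership by a ridge residual. For $\rho>0$, let

$$Q_h=\rho(\rho I+D_h^2)^{-1},\qquad\text{so that}\qquad u^TQ_hu=\min_w\big\{|u-D_hw|^2+\rho|w|^2\big\}. \tag{4}$$

Hats denote the same quantities computed from the sample covariances.

**Algorithm 1** (range test; $h=1$ for targets and $h=2$ for regulators). The inputs are $\hat Q_h$ and $\eta>0$.

1. Let $T=\{i:(\hat Q_h)_{ii}\le1-\eta\}$.
2. For $i\in T$, compute $s_i=1\big/\big[((\hat Q_h)_{TT}+\eta I)^{-1}\big]_{ii}$.
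3. Output $\hat{\mathcal I}_h=\{i\in T:s_i\le\sqrt\eta\}$.

The cost is $O(np^2+p^3)$. When the matrix inverted in Step 2 is positive definite,

$$s_i=\min\{u^T(\hat Q_h+\eta I)u:\ u_i=1,\ \mathrm{supp}(u)\subset T\}. \tag{5}$$

Thus gene $i$ is selected if it appears in a sparse vector with a small ridge residual.

### 2.3. Implementation details

When $n<p$ we estimate $Q_h$ differently. Suppose that the spectra of $\Sigma_X$ and $\Sigma_Y$ lie in a known compact subinterval of $(0,\infty)$. Approximating $1/t$ and $\rho/(\rho+t^2)$ by polynomials gives a noncommutative polynomial $\mathcal P_h$, of degree $k$ independent of $p$, with

$$\|\mathcal P_h(\Sigma_X,\Sigma_Y)-Q_h\|\le\eta/8. \tag{6}$$

Split each sample into $k$ batches. In every monomial, replace the $j$th factor by its sample version from the $j$th batch, and symmetrize the result. We call this the *split estimator* of $Q_h$.

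If $\Gamma=I$, we can also estimate the edges. Let $G=\Sigma_X\Theta_Y$. By (1), $M_X=\Theta_X+A_X\Theta_X$ with $A_X$ skew-symmetric, and similarly for $Y$. The matrices $\Theta_XG^j$ and $\Theta_YG^j$ are symmetric, so the skew parts disappear on taking traces:

$$\mathrm{tr}(G^j\Delta)=\mathrm{tr}(G^jD_2),\qquad j\ge0. \tag{7}$$

Put $\mathcal A=\hat{\mathcal I}_1\cup\hat{\mathcal I}_2$. We define $\hat\Delta$ as the least squares solution, supported on $\mathcal A\times\mathcal A$, of the sample version of (7) for $0\le j<|\mathcal A|^2+|\mathcal A|$.

## 3. Theoretical results

Fix $K\ge2$. The matrices $M_0$, $\Delta$ and $\Gamma$ are deterministic and unknown. We assume the following throughout.

**(A1)** We have $K^{-1}I\preceq\Gamma\preceq KI$. Both $A=M_0$ and $A=M_0+\Delta$ satisfy $\|A\|\le K$ and $\|e^{-tA}\|\le Ke^{-t/K}$ for $t\ge0$.

**(A2)** The drifts are $M_X=M_0+\sigma\tilde W$ and $M_Y=M_X+\Delta$, where $0<\sigma\le1/(8K^2)$. Here $W$ has independent $\mathcal N(0,1/p)$ entries, and $\tilde W$ is its Frobenius projection onto $\{\|\cdot\|\le4\}$.

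The projection only keeps the model stable, and $\mathbb P(\|W\|\ge4)\le e^{-2p}$. Each interaction is perturbed by about $\sigma/\sqrt p$, identically in the two states, and $W$ is not observed. Probabilities refer to $W$ and the samples jointly. We measure the size of the change by

$$r=1+\|\Delta\|_F^2\le1+4K^2\min(|\mathcal I_1|,|\mathcal I_2|).$$

### 3.1. Ranges of the two difference matrices

The reasoning in Section 2.2 could fail in two ways. The two terms on the right of (2) could cancel after propagation, as they do for symmetric drifts with $\Gamma=I$. Also, a combination of propagated vectors could concentrate on an unaffected gene. The first theorem excludes both failures. Write $\bar Q_h=\mathbb EQ_h$.

**Theorem 1.** *There is a constant $C_0=C_0(K)$ with the following property. Suppose that*

$$0<\eta\le1/C_0,\qquad0<\rho\le\eta^{\,C_0\log(1/\sigma)},\qquad r\le\rho^3p. \tag{8}$$

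*Then, for $h=1,2$:*

*(a) $u^T\bar Q_hu\le\eta$ whenever $u=\Delta_ha$ and $|a|=1$.*

*(b) $\mathrm{dist}(u,\mathrm{range}\,\Delta_h)^2\le C_0\sigma^{-2}\,u^T(\bar Q_h+\rho I)u$ for every $u\in\mathbb R^p$.*

The essential point is that the constant in (b) does not depend on $\rho$. Decreasing $\rho$ drives the residual of the true directions to zero, while the residual of the orthogonal directions stays at least of order $\sigma^2$.

### 3.2. Consistency and sample size

**Theorem 2.** *Let $h\in\{1,2\}$, and suppose that every nonzero row of $\Delta_h$ has norm at least $\alpha\in(0,1]$. Assume (8) and $\eta\le(\alpha\sigma)^4/C_1$, where $C_1=C_1(K)$ is large enough.*

*(i) If $n\ge p/\rho^2$, then Algorithm 1 returns $\hat{\mathcal I}_h=\mathcal I_h$ with probability at least $1-6p\,e^{-\rho^2p}$.*

*(ii) Fix $K,\alpha,\sigma,\eta,\rho$ and $\gamma\in(0,1)$. There is $\delta>0$ such that, if $r\le p^{1-\gamma}$ and $n\ge p^{1-\delta}$, then Algorithm 1 with the split estimator returns $\mathcal I_h$ with probability $1-O(1/p)$.*

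For fixed $K$, $\alpha$ and $\sigma$, the tuning parameters can be taken constant. Part (i) then allows a number of targets proportional to $p$, with $n=O(p)$. The theorem needs no sparsity, acyclicity or irrepresentability of the networks, and the noise may be correlated across all genes. To recover the targets, the changed rows may even be dense.

The networks themselves are not determined by (1). For a small skew-symmetric $A$, adding $D_1A$ to both drifts changes the two left sides by the same matrix, which can be absorbed into $\Gamma$.

The proof of (i) uses the samples only through the spectral norm errors of the two sample covariances. It therefore also covers paired samples, and sub-Gaussian data whose covariances satisfy (1), with constants depending on the sub-Gaussian parameter.

For undirected differences of bounded size, $O(\log p)$ samples suffice under the conditions of [22, 24]. Direction has a polynomial cost.

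**Theorem 3.** *There are absolute constants $\sigma_0,C>0$ such that the following holds for $0<\sigma\le\sigma_0$ and $p\ge3$. Let $K=2$ and $\Gamma=I$. There is $M_0$ satisfying (A1) with both $\Delta=\frac12e_1e_2^T$ and $\Delta=\frac12e_2e_1^T$, for which the two laws of the data are within total variation distance $Cn/\sqrt p$.*

So if $n=o(\sqrt p)$, no method orients the edge asymptotically better than a coin, even when its endpoints and $M_0$ are known.

### 3.3. Estimation of the directed edges

**Theorem 4.** *Fix $K,\alpha,\sigma,\eta,\rho$ as in Theorem 2, and fix $q\ge1$. Suppose that $\Gamma=I$, that $|\mathcal I_1\cup\mathcal I_2|=q$, and that all nonzero rows and columns of $\Delta$ have norm at least $\alpha$. There is $b=b(K,\alpha,q)$ such that, if $n\ge p^{2b}$, then*

$$\|\hat\Delta-\Delta\|_F\le p^b/\sqrt n$$

*with probability $1-O(1/p)$.*

If the nonzero entries of $\Delta$ exceed $2p^b/\sqrt n$ in absolute value, thresholding $\hat\Delta$ recovers all changed edges with their directions and signs.

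## 4. Discussion

We have shown that two groups of steady-state samples locate both ends of a directed change in an unknown dense network. The covariance difference and the precision difference are often treated as competing definitions of differential association. In this model they answer complementary questions.

The results have several limits. The proof needs a dense perturbation and a change that does not depend on it, so it does not cover exactly sparse networks. The sufficient ratio $n/p$ is $\exp\{O(\log^2(1/(\alpha\sigma)))\}$, with unoptimized constants, and we report no numerical experiments. The optimal sample size exponent, between $1/2$ and $1-\delta$, remains open. So does the matching of regulators to targets outside the setting of Theorem 4.

## Appendix

### A.1. Gaussian tools

The proof of Theorems 1 and 2 has three steps.

1. We deform the common network in two ways whose effect on $D_1$ is explicit. Integration by parts turns these deformations into approximate preimages under $D_1$ (Lemma 2).
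2. The vectors reached in this way are distorted by a matrix $\mathcal T(H)$. We choose the deformation so that this matrix is close to $I$ (Lemma 3).
3. We pass from $\bar Q_h$ to $\hat Q_h$ by concentration on a small deterministic set of genes.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K$. Put $\kappa=\sqrt{r/p}$, $\tau(A)=\mathrm{tr}(A)/p$, $\mathrm{sym}(A)=A+A^T$ and

$$\mathcal L(A)=\int_0^\infty e^{-tM_Y}Ae^{-tM_Y^T}dt,\qquad \mathcal T(H)=\int_0^\infty\tau(e^{-tM_Y}H)\,e^{-tM_Y}dt.$$

By Duhamel's formula and Gronwall's inequality, both drifts satisfy

$$\|M\|\le2K,\qquad\|e^{-tM}\|\le Ke^{-t/(2K)}. \tag{A.1}$$

Hence $\mathcal L$, which inverts $Z\mapsto M_YZ+ZM_Y^T$, is bounded by $K^3$ in the spectral and Frobenius norms. The spectra of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/(2K^2),2K^4]$, where the lower bound follows by testing (1) on an eigenvector. By (2), $\|D_h\|_F\le C\|\Delta\|_F$.

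Call a vector or matrix function of $W$ *$L$-regular* if its Euclidean or spectral norm is at most $L$ and it is $L$-Lipschitz for the Frobenius norms. A product of an $L$-regular and an $L'$-regular function is $2LL'$-regular. The matrix $\tilde W$ is $4$-regular. Differentiating (1) shows that the drifts, covariances and precision matrices are $C$-regular.

For symmetric $D$ we have

$$(I+\mathrm iD/\sqrt\rho)^{-1}=\rho(\rho I+D^2)^{-1}-\mathrm i\sqrt\rho\,D(\rho I+D^2)^{-1}.$$

By the resolvent identity, $D\mapsto\rho(\rho I+D^2)^{-1}$ is $\rho^{-1/2}$-Lipschitz and $D\mapsto D(\rho I+D^2)^{-1}$ is $\rho^{-1}$-Lipschitz. This holds in both matrix norms.

We use Gaussian concentration, the Gaussian Poincaré inequality and the following standard bound [18]. A $d$-dimensional Gaussian sample covariance satisfies

$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big(\sqrt{(d+t)/n}+(d+t)/n\big) \tag{A.2}$$

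with probability at least $1-2e^{-t}$. We also use the divergence inequality [11, Proposition 1.3.1].

**Lemma 1.** *Let $g$ be a standard Gaussian vector. Let the function $f$ and the vector field $V$ be square integrable together with their weak first derivatives. Then $\delta(V)=\langle g,V\rangle-\mathrm{div}\,V$ satisfies*

$$\mathbb E[f\,\delta(V)]=\mathbb E[\partial_Vf],\qquad\mathbb E\,\delta(V)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_F^2.$$

For functions of $W$, rescaling gives $\delta(V)=p\langle W,V\rangle-\mathrm{div}\,V$ and the bound $p\,\mathbb E\|V\|_F^2+\mathbb E\|\nabla V\|_F^2$. The Jacobian of an $L$-regular vector has rank at most $p$, so its Frobenius norm is at most $L\sqrt p$. Therefore, for an $L$-regular vector $x$ and an $L'$-regular vector $y$,

$$\mathbb E\,\delta(xy^T)^2\le5p(LL')^2. \tag{A.3}$$

### A.2. Proof of Theorem 1

**Lemma 2.** *Let $H$ be an $L$-regular matrix and $a$ a fixed unit vector. There are centered random vectors $\xi,\xi'$ with $\mathbb E|\xi|^2,\mathbb E|\xi'|^2\le CL^2/\sigma^2$ such that, for every $L'$-regular vector $z$,*

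$$\mathbb E[\xi^TD_1z]=-\mathbb E[z^T\mathcal T(H)\Delta a]+O(LL'\kappa/\sigma), \tag{A.4}$$

$$\mathbb E[(\xi'-\tau(H)a)^TD_1z]=\mathbb E[z^T\mathcal T(H)\Sigma_Y\Delta^Ta]+O(LL'\kappa/\sigma). \tag{A.5}$$

*If $H=I$, then also, for every fixed unit vector $u$,*

$$\mathbb E[\xi^T\Sigma_Xu]=a^Tu+O(\kappa/\sigma). \tag{A.6}$$

*Proof.* For $v\in\mathbb R^p$, define

$$N(v)=-(M_Xav^T+av^TM_X^T)\Theta_X,\qquad N'(v)=va^TM_X-M_Xva^T-2\Gamma av^T\Theta_X.$$

Let $v_l=He_l$, $V_l=N(v_l)/\sigma$ and $\xi=p^{-1}\sum_l\delta(V_l)e_l$. Define $\xi'$ from $N'$ in the same way. These vectors are centered, and (A.3) gives the moment bounds. By Lemma 1,

$$\mathbb E[\xi^TD_1z]=\frac1p\sum_l\mathbb E\big[e_l^T(\partial_{V_l}D_1)z\big]+\frac1p\sum_l\mathbb E\big[e_l^TD_1\partial_{V_l}z\big], \tag{A.7}$$

and likewise for $\xi'$. The second term is $O(LL'\kappa/\sigma)$, because $|\partial_{V_l}z|\le CLL'/\sigma$ and $p^{-1}\sum_l|D_1e_l|\le\|D_1\|_F/\sqrt p$.

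In the first term the integrands are $O(LL'/\sigma)$. The event $\|W\|\ge4$ has probability at most $e^{-2p}\le\kappa$ and can be ignored. Off this event, differentiation along $V_l$ moves both drifts in the direction $N(v_l)$, or $N'(v_l)$ in the case of $\xi'$. We denote such derivatives by a dot.

Call a term *negligible* if its norm is at most $C|Ev|$, where the matrix $E$ does not depend on $v$ and $\|E\|_F\le C\|\Delta\|_F$. Such a term contributes $O(LL'\kappa)$ to (A.7), since $p^{-1}\sum_l|EHe_l|\le\|EH\|_F/\sqrt p$.

*The direction $N$.* The linearization of (1) is $\mathrm{sym}(N\Sigma_X+M_X\dot\Sigma_X)=0$. Its solution is $\dot\Sigma_X=av^T+va^T$. When $H=I$,

$$\frac1p\sum_le_l^T(ae_l^T+e_la^T)u=(1+1/p)\,a^Tu,$$

which gives (A.6) by Lemma 1. Differentiating (2) gives

$$\dot D_1=-\mathcal L\,\mathrm{sym}\big(v(\Delta a)^T\big)-\mathcal L\,\mathrm{sym}\big(\Delta va^T+N(v)D_1\big). \tag{A.8}$$

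The second term is a sum of negligible terms, with $E=\Delta$, $D_1\Theta_X$ and $D_1\Theta_XM_X$.

*The direction $N'$.* Put $B=va^T$. We have $\dot\Sigma_X=\mathrm{sym}(B\Sigma_X)$, because by (1)

$$\mathrm{sym}\big(N'\Sigma_X+M_X\,\mathrm{sym}(B\Sigma_X)\big)=\mathrm{sym}\big(BM_X\Sigma_X+M_X\Sigma_XB^T-2\Gamma B^T\big)=0.$$

Let $N'_Y$ be obtained from $N'$ by writing $Y$ for $X$. The same computation gives $-\mathcal L\,\mathrm{sym}(N'_Y\Sigma_Y)=\mathrm{sym}(B\Sigma_Y)$. The actual derivative is $\dot\Sigma_Y=-\mathcal L\,\mathrm{sym}(N'\Sigma_Y)$, and $N'_Y-N'=B\Delta-\Delta B-2\Gamma B^TD_2$. Hence

$$\dot D_1=\mathrm{sym}\big(v(D_1a)^T\big)+\mathcal L\,\mathrm{sym}\big(v(\Sigma_Y\Delta^Ta)^T\big)-\mathcal L\,\mathrm{sym}\big((\Delta va^T+2\Gamma av^TD_2)\Sigma_Y\big). \tag{A.9}$$

The last term is a sum of negligible terms, with $E=\Delta$ and $D_2$.

It remains to sum the main terms. For any vector $y$,

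$$\frac1p\sum_le_l^T\,\mathrm{sym}(v_ly^T)z=\tau(H)\,y^Tz+\frac1pz^THy.$$

Applying this with $e^{-tM_Y}H$ and $e^{-tM_Y}y$ in place of $H$ and $y$, and integrating over $t$, we get

$$\frac1p\sum_le_l^T\big(\mathcal L\,\mathrm{sym}(v_ly^T)\big)z=z^T\mathcal T(H)y+O(LL'|y|/p).$$

Inserting (A.8) and (A.9) into (A.7) now proves (A.4) and (A.5). □

**Lemma 3.** *There is $\beta=\beta(K)<1$ such that, for every $k\ge1$, there is a $(C/\sigma)^k$-regular matrix $H_k$ with*

$$\mathbb E\|\mathcal T(H_k)-I\|\le C\beta^k+(C/\sigma)^k/p.$$

*Proof.* Let $\mathcal C$ be the boundary of the half disc $\{\mathrm{Re}\,\zeta\ge0,\ |\zeta|\le3K\}$. It encloses the spectrum of $M_Y$. By (A.1), both $(\zeta I-M_Y)^{-1}$ and $R=(\zeta I+M_Y)^{-1}$ are bounded by $2K^2$ on $\mathcal C$. Cauchy's formula for $e^{-tM_Y}$ gives

$$\mathcal T(H)-I=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\big(\tau(RH)-1\big)(\zeta I-M_Y)^{-1}d\zeta. \tag{A.10}$$

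Fix $\zeta\in\mathcal C$ and put $m_j=\tau(R(\tilde W^T)^j)$. For $j\ge1$, let $F=(\tilde W^T)^{j-1}R$, so that $m_j=p^{-1}\sum_{s,t}\tilde W_{st}F_{st}$. On $\|W\|<4$,

$$\sum_{s,t}\frac{\partial F_{st}}{\partial W_{st}}=-\sigma\,\mathrm{tr}(F)\,\mathrm{tr}(R)+\sum_{i=0}^{j-2}\mathrm{tr}\big(W^i(W^T)^{j-2-i}R\big).$$

The last sum is $O(C^jp)$. On the complementary event the left side is $O(C^jp^2)$. Gaussian integration by parts therefore gives $\mathbb E[m_j+\sigma m_{j-1}m_0]=O(C^j/p)$.

The variable $m_j+\sigma m_{j-1}m_0$ is $C^jp^{-1/2}$-Lipschitz in $W$. By the Poincaré inequality its standard deviation is $O(C^j/p)$. Since $|m_0|\le C$, induction yields

$$\mathbb E\big|m_j-(-\sigma)^jm_0^{j+1}\big|\le C^j/p. \tag{A.11}$$

Let $\theta=1/(2K)$ and

$$H_k=\theta\sum_{j=0}^{k-1}\binom k{j+1}\Big(\frac\theta\sigma\tilde W^T\Big)^j.$$

This matrix is $(C/\sigma)^k$-regular. By (A.11), $\tau(RH_k)$ equals $1-(1-\theta m_0)^k$ up to an error of mean absolute value at most $(C/\sigma)^k/p$.

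Every eigenvalue $\mu$ of $M_Y$ has $\mathrm{Re}(\zeta+\mu)\ge\theta$ and $|\zeta+\mu|\le5K$. Thus

$$\Big|1-\frac\theta{\zeta+\mu}\Big|^2\le1-\frac{\theta^2}{25K^2}=:\beta^2.$$

Averaging over the eigenvalues gives $|1-\theta m_0|\le\beta$. The claim follows from (A.10). □

We can now prove the theorem. All vectors $z$ used below are $C/\rho$-regular, and $\kappa\le\rho^{3/2}$. So the errors in Lemma 2 are $O(L\sqrt\rho/\sigma)$. We use the facts

$$\|D_hQ_h\|\le\sqrt\rho,\qquad Q_h^2\preceq Q_h,\qquad D_1\Theta_Y=-\Sigma_XD_2.$$

*Part (a).* Take $H=H_k$ and $L=(C/\sigma)^k$. For $h=1$, let $u=\Delta a$ and apply (A.4) with $z=Q_1u$. For $h=2$, let $u=\Delta^Ta$ and apply (A.5) with $z=\Theta_YQ_2u$.

In both cases $|D_1z|\le C\sqrt\rho$, so the left side is $O(L\sqrt\rho/\sigma)$. If $\mathcal T(H_k)$ is replaced by $I$, the main term on the right becomes $\pm u^T\bar Q_hu$. Lemma 3 and $1/p\le\rho^3$ give

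$$u^T\bar Q_hu\le C\beta^k+(C/\sigma)^{k+1}\sqrt\rho.$$

Choose $k=\lceil C\log(1/\eta)\rceil$ so that the first term is at most $\eta/2$. By (8), the second is at most $\eta/2$ when $C_0$ is large.

*Part (b).* Let $u$ and $a$ be unit vectors with $\Delta_h^Ta=0$, and take $H=I$. Write

$$u=Q_hu+D_hy,\qquad y=D_h(\rho I+D_h^2)^{-1}u.$$

For $h=1$, (A.5) with $z=y$ gives $\mathbb E[(a-\xi')^TD_1y]=O(\sqrt\rho/\sigma)$. Since $\xi'$ is centered,

$$a^Tu=\mathbb E[(a-\xi')^Tu]=\mathbb E[(a-\xi')^TQ_1u]+O(\sqrt\rho/\sigma).$$

For $h=2$, we have $\Delta a=0$ and $\Sigma_Xu=\Sigma_XQ_2u-D_1\Theta_Yy$. By (A.6), and by (A.4) with $z=\Theta_Yy$,

$$a^Tu=\mathbb E[\xi^T\Sigma_XQ_2u]+O(\sqrt\rho/\sigma).$$

In both cases the Cauchy–Schwarz inequality gives

$$|a^Tu|\le C\sigma^{-1}\big((u^T\bar Q_hu)^{1/2}+\sqrt\rho\big).$$

Taking the supremum over $a$ proves (b). □

### A.3. Proof of Theorem 2

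We drop the index $h$, and we may assume $C_0\ge4$, so that $\rho\le\eta^4$. Define the deterministic set $T_*=\{i:1-\bar Q_{ii}\ge\eta/2\}$. Since $\mathrm{tr}(I-Q)\le\|D\|_F^2/\rho$, we have $|T_*|\le Cr/(\rho\eta)$.

We first show that the algorithm succeeds on the event

$$\|(\hat Q-\bar Q)_{JJ}\|\le\eta/2\quad\text{for all }J=T_*\cup\{i\},\ 1\le i\le p. \tag{A.12}$$

On this event $T\subset T_*$, and

$$\bar Q_{TT}+\rho I\preceq\hat Q_{TT}+\eta I\preceq\bar Q_{TT}+\tfrac32\eta I.$$

Let $i\in\mathcal I$, and put $a=\Delta^Te_i/|\Delta^Te_i|$ and $u=\Delta a$. Then $u$ is supported on $\mathcal I$, with $u_i\ge\alpha$, $|u|\le2K$ and $u^T\bar Qu\le\eta$. Since $0\preceq\bar Q\preceq I$,

$$\alpha\le e_i^T(I-\bar Q)u+e_i^T\bar Qu\le2K(1-\bar Q_{ii})^{1/2}+\sqrt\eta.$$

Hence $1-\bar Q_{ii}\ge\alpha^2/(16K^2)\ge2\eta$, and so $\mathcal I\subset T$. The vector $u/u_i$ is therefore feasible in (5), and

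$$s_i\le7K^2\eta/\alpha^2\le\sqrt\eta.$$

Now let $i\in T\setminus\mathcal I$. Every vector with $u_i=1$ has distance at least $1$ from the range of $\Delta$. Theorem 1(b) gives $s_i\ge\sigma^2/C_0>\sqrt\eta$. Thus $\hat{\mathcal I}=\mathcal I$ on (A.12).

Next we bound $Q-\bar Q$. For a fixed unit vector $u$, the function $u^TQu$ is $C\rho^{-1/2}$-Lipschitz in $W$. It deviates from its mean by more than $\eta/8$ with probability at most $2e^{-c\eta^2\rho p}$. The unit sphere of $\mathbb R^J$ has a $1/4$-net of size $9^{|J|}$, and $|J|\le C\rho^2p/\eta$. Hence $\|(Q-\bar Q)_{JJ}\|\le\eta/4$ for all $p$ sets $J$, except with probability

$$2p\exp\big(C\rho^2p/\eta-c\eta^2\rho p\big)\le2p\,e^{-\rho^2p}.$$

It remains to show that $\|(\hat Q-Q)_{JJ}\|\le\eta/4$. We condition on $W$.

*Part (i).* By (A.2), both sample covariances have error at most $C\sqrt{p/n}\le C\rho$, with probability at least $1-4e^{-p}$. Then $\|\hat D-D\|\le C\rho$ and $\|\hat Q-Q\|\le C\sqrt\rho\le\eta/4$.

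*Part (ii).* Here constants may depend on all fixed parameters. Let $k$ be the degree in (6), and put $\delta=\gamma/(2k+2)$. For a monomial with $m\le k$ factors,

$$\hat A_1\cdots\hat A_m-A_1\cdots A_m=\sum_{j=1}^m\hat A_1\cdots\hat A_{j-1}(\hat A_j-A_j)A_{j+1}\cdots A_m.$$

By (A.2), all $\|\hat A_j\|\le Cp^\delta$ with probability $1-O(e^{-p})$. Given the earlier batches, the $JJ$ block of the $j$th term involves $\hat A_j-A_j$ only on a fixed subspace of dimension at most $2|J|\le Cp^{1-\gamma}$. On that subspace its norm is at most $Cp^{(\delta-\gamma)/2}$, with probability $1-O(p^{-2})$.

So with probability $1-O(1/p)$, the split estimator differs from $\mathcal P(\Sigma_X,\Sigma_Y)$ by at most $Cp^{k\delta+(\delta-\gamma)/2}=o(1)$ on every block $JJ$. Together with (6), this completes the proof. □

### A.4. Proof of Theorem 3

Take $M_0=I-\omega(e_1e_2^T+e_2e_1^T)$ with $0\le\omega\le1/2$, and $\Delta=\frac12e_1e_2^T$. Both $M_0$ and $M_0+\Delta$ have norm at most $2$ and symmetric part at least $I/2$, so (A1) holds. Swapping genes 1 and 2 maps the law of the data under $\Delta$ to the law under $\Delta^T$.

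At $\sigma=0$, solving (1) shows that $(\Sigma_Y)_{11}-(\Sigma_Y)_{22}$ equals $1/8$ for $\omega=0$ and $-1/8$ for $\omega=1/2$. The perturbation changes this by $O(\sigma)$. For small $\sigma_0$, continuity gives an $\omega$ with $\mathbb E(\Sigma_Y)_{11}=\mathbb E(\Sigma_Y)_{22}$. The same equality holds for $\Sigma_X$ by symmetry.

We may assume $n\le c\sqrt p$. Arrange the $N=2n$ observations as the rows of $(Z_0,Z)$, where $Z_0$ holds the first two genes. Under both hypotheses the law is invariant under $Z\mapsto ZO$ for orthogonal $O$. So $(Z_0,ZZ^T)$ is sufficient. We show that its law is within $Cn/\sqrt p$ of a swap-invariant law.

Given $W$ and $Z_0$, write $Z=\mu+\mathcal E$, where $\|\mu\|_F\le C\|Z_0\|_F$. The rows of $\mathcal E$ are independent centered Gaussian vectors. Their covariances lie between $cI$ and $CI$ and depend only on $W$. We claim that, conditionally,

$$d_{TV}(ZZ^T,\mathcal E\mathcal E^T)\le C\|\mu\|_F\big(\sqrt N+\|\mu\|_F\big)/\sqrt p. \tag{A.13}$$

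For $t\in[0,1]$, let $Z_t=t\mu+\mathcal E$. Let $s$ be its least singular value, $Z_t^+$ its pseudoinverse and $P=Z_t^+Z_t$. Take a smooth compactly supported $f$ with $|f|\le1$. Since $\mu PZ_t^T=\mu Z_t^T$,

$$\frac d{dt}\mathbb Ef(Z_tZ_t^T)=\mathbb E\,\partial_V\big[f(Z_tZ_t^T)\big],\qquad V=\mu P.$$

From $dP=\mathrm{sym}\big(Z_t^+\,dZ_t\,(I-P)\big)$ we obtain

$$\|V\|_F\le\frac{\|\mu Z_t^T\|_F}s,\qquad\|\nabla V\|_F\le\frac{\sqrt N\|\mu\|_F}s+\frac{\sqrt p\,\|\mu Z_t^T\|_F}{s^2}.$$

The $L^4$ norm of $\|\mu Z_t^T\|_F$ is at most $C\|\mu\|_F(\sqrt N+\|\mu\|_F)$.

To control $s$, write $Z_t$ as $\sqrt c$ times a standard Gaussian matrix plus an independent matrix. Project away from the row space of the latter. This gives $Z_tZ_t^T\succeq c\,\Xi\Xi^T$, where $\Xi$ is an $N\times d$ standard Gaussian matrix and $d=p-2-N$. By [7, Proposition 10.4],

$$\mathbb P\Big(\|\Xi^+\|\ge\frac{e\sqrt d}{d-N+1}\,x\Big)\le x^{-(d-N+1)},\qquad x\ge1.$$

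Hence $\mathbb Es^{-8}\le Cp^{-4}$. The field $V$ is bounded and smooth outside a set of codimension greater than two, so it is weakly differentiable. Whitening $\mathcal E$ changes the bounds only by constants. Lemma 1 then bounds the derivative in $t$ by the right side of (A.13), which proves the claim.

Averaging (A.13), we may replace $(Z_0,ZZ^T)$ by $(Z_0,\mathcal E\mathcal E^T)$ at a cost of $Cn/\sqrt p$. Given $W$, the two components of this pair are independent.

The entries of the leading $2\times2$ blocks of $\Sigma_X$ and $\Sigma_Y$ have variance $O(1/p)$. By Pinsker's inequality, replacing these blocks by their means in the law of $Z_0$ costs $C\sqrt{n/p}$. After this replacement, $Z_0$ is swap-invariant and independent of $\mathcal E$. □

### A.5. Proof of Theorem 4

Here $c$ and $C$ may depend on $K,\alpha,q$, and the $O(1/p)$ terms may depend on all fixed parameters. By Theorem 2, we may take $\mathcal A=\mathcal I_1\cup\mathcal I_2=\{1,\dots,q\}$. Put $d=q^2+q$. For drifts $M$ and $M+\Delta$, define

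$$\Phi:\mathbb R^{\mathcal A\times\mathcal A}\to\mathbb R^d,\qquad\Phi(Z)=\big(\mathrm{tr}(G^jZ)\big)_{0\le j<d},\qquad\phi(M)=\det(\Phi^T\Phi).$$

The function $\phi$ is rational in $M$. We show that $\phi(M_X)$ is at least an inverse power of $p$ with high probability.

*Step 1: in dimension $d$, $\phi$ is not identically zero.* Choose generic $x_k,y_k\in\mathbb R^q$ for $k\le q^2$. Then the $x_ky_k^T$ form a basis of $\mathbb R^{q\times q}$, each $x_k^T\Delta y_k$ is nonzero, and $E=I-\sum_ky_kx_k^T$ is invertible.

Next choose a generic basis $(x_k)_{q^2<k\le d}$ of $\mathbb R^q$, with dual basis $(x_k^*)$, and put $y_k=Ex_k^*$. Since $\Delta E\ne0$, again $x_k^T\Delta y_k\ne0$. Moreover, $\sum_{k\le d}y_kx_k^T=I$.

Let the first $q$ rows of $U$ be $[x_1\cdots x_d]$, and let its other rows be a basis of the kernel of $[y_1\cdots y_d]$. Then $U$ is invertible, and the first $q$ rows of $U^{-T}$ are $[y_1\cdots y_d]$. Rescale the columns of $U$ so that the numbers $\lambda_k=1+u_k^T\Delta v_k/|u_k|^2$ are positive and distinct. This leaves $u_kv_k^T$ unchanged.

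Proposition 1 now provides stable drifts $M$ and $M+\Delta$ for which

$$\mathrm{tr}(G^jZ)=\sum_k\lambda_k^j\,x_k^TZy_k.$$

The Vandermonde matrix of the $\lambda_k$ is invertible, so $\Phi$ is injective and $\phi(M)>0$.

*Step 2: anti-concentration in dimension $p$.* Consider $M_*=(1+K+2K^2)I+N_*$, where $\|N_*\|\le1$ and $N_*$ is supported on the first $d$ genes. These genes decouple from the rest. By Step 1 and the compactness of $\{\alpha\le\|\Delta\|\le2K\}$, we can choose $N_*$ with $\phi(M_*)\ge c$.

Put $M(t)=(1-t)M_X+tM_*$. The argument for (A.1) shows that the semigroups of $M(t)$ and $M(t)+\Delta$ decay at rate at least $(1-t)/(2K)+t$, with prefactor $K$, for $t\in[0,1]$. Therefore the solutions of (1) and their inverses extend holomorphically, with norm at most $C$, to a complex neighborhood of $[0,1]$ that does not depend on $p$ or $W$.

So $f(t)=\phi(M(t))$ is holomorphic and bounded by $C$ there, and $|f(1)|\ge c$. By Montel's theorem, such functions form a compact family that does not contain zero. By Hurwitz's theorem, there is an integer $m\ge1$ such that each of them satisfies $|f(t)|\ge c\prod_j|t-t_j|$ on $[0,1]$, with at most $m$ points $t_j$. Hence

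$$\mathrm{Leb}\{t\in[0,1]:|f(t)|\le\varepsilon\}\le C\varepsilon^{1/m}.$$

Apart from the event $\|W\|\ge4$, the matrices $M(t)$ and $M_X$ are Gaussian. For $t\le1/2$, these Gaussian laws have Kullback–Leibler divergence at most $Ct^2p^2/\sigma^2$. Averaging over $t\in[0,p^{-2}]$ gives

$$\mathbb P(\phi(M_X)\le\varepsilon)\le p^2\int_0^{p^{-2}}\mathbb P(f(t)\le\varepsilon)\,dt+O(1/p)\le Cp^2\varepsilon^{1/m}+O(1/p).$$

Take $\varepsilon=p^{-3m}$. Since $\|\Phi\|\le C$, the least singular value of $\Phi$ is at least $cp^{-3m/2}$ with probability $1-O(1/p)$.

*Step 3: sampling error.* By (A.2), with probability at least $1-4e^{-p}$, the sample version of $\Phi$ has error at most $C\sqrt{p/n}$. On the same event, the right sides of (7) have error at most $Cp\sqrt{p/n}$. Put $b=3m/2+2$. For $n\ge p^{2b}$ and large $p$, the least squares solution satisfies

$$\|\hat\Delta-\Delta\|_F\le Cp^{3m/2+3/2}/\sqrt n\le p^b/\sqrt n.\qquad\square$$

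## References

[1] Brühl, M. (2001). Explicit characterization of inclusions in electrical impedance tomography. *SIAM Journal on Mathematical Analysis* **32** 1327–1341.

[2] Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B* **76** 373–397.

[3] Dettling, P., Drton, M. and Kolar, M. (2024). On the lasso for graphical continuous Lyapunov models. In *Proceedings of the Third Conference on Causal Learning and Reasoning*.

[4] Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications* **44** 1799–1821.

[5] Fitch, K. (2019). Learning directed graphical models from Gaussian data. arXiv:1906.08050.

[6] Ghoshal, A., Bello, K. and Honorio, J. (2019). Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024.

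[7] Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53** 217–288.

[8] Kirsch, A. (1998). Characterization of the shape of a scattering obstacle using the spectral data of the far field operator. *Inverse Problems* **14** 1489–1512.

[9] Kügler, P. and Yang, W. (2014). Identification of alterations in the Jacobian of biochemical reaction networks from steady state covariance data at two conditions. *Journal of Mathematical Biology* **68** 1757–1783.

[10] Li, J., Waldherr, S. and Weckwerth, W. (2023). COVRECON: Automated integration of genome- and metabolome-scale network reconstruction and data-driven inverse modeling of metabolic interaction networks. *Bioinformatics* **39** btad397.

[11] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

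[12] Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

[13] Salehkaleybar, S. (2026). One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

[14] Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* **51** 385–463.

[15] Steuer, R., Kurths, J., Fiehn, O. and Weckwerth, W. (2003). Observing and interpreting correlations in metabolomic networks. *Bioinformatics* **19** 1019–1026.

[16] Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*.

[17] Varici, B., Shanmugam, K., Sattigeri, P. and Tajer, A. (2021). Scalable intervention target estimation in linear models. In *Advances in Neural Information Processing Systems* **34**.

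[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[19] Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory, V. *Inventiones Mathematicae* **132** 189–227.

[20] Wang, Y., Squires, C., Belyaeva, A. and Uhler, C. (2018). Direct estimation of differences in causal graphs. In *Advances in Neural Information Processing Systems* **31**.

[21] Wu, Y., Li, T., Liu, X. and Chen, L. (2020). Differential network inference via the fused D-trace loss with cross variables. *Electronic Journal of Statistics* **14** 1269–1301.

[22] Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* **104** 755–770.

[23] Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101** 103–120.

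[24] Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101** 253–268.

[25] Zweig, A., Lin, Z., Azizi, E. and Knowles, D. A. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.
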